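\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,algorithm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Property}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\eod}{\ensuremath{\hfill\Box}}
\newcommand{\mc}{\mathcal}
\newcommand{\bb}{\mathbb}

\title{\LARGE\bf Condition-Free Multi-Agent Optimization Method\\ with Per-Agent Accuracy over Stochastic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a distributed method for convex multi-agent problems with compact local sets and $m$ equality coupling constraints. Given a tolerance $\epsilon$, its prices converge linearly to exact multipliers of a problem with the same costs, in which each right-hand side has moved by at most an $\epsilon$ fraction of its range. The contraction factor is $1-\Omega(\epsilon/\log m)$ on every feasible instance. No strong convexity, smoothness, constraint qualification or error bound is needed. Consequently, $\mc O(\epsilon^{-1}\log m\,\log(1/\delta))$ iterations yield prices, and decisions that are $\delta$-optimal at those prices, which meet every constraint to accuracy $\epsilon$ and cost at most $\delta$ more than the optimum. On bounded-degree networks whose links work with probability $\beta$, failures cost a factor $\mc O(1/\beta)$. We show that every distributed algorithm needs $\Omega((\log m+\log(1/\delta))/(\beta\epsilon))$ rounds in the worst case. We also give instances with $N$ agents on which the accelerated dual gradient method needs $\Omega(\sqrt N)$ iterations and the new method needs $\mc O(\log^3N)$.
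\end{abstract}

\section{Introduction}
Large infrastructure systems, such as power networks, are often coordinated through prices \cite{molzahn}. Each agent minimizes its own cost at the current prices, and the prices are adjusted until the coupling constraints hold. The outcome is usable only if \emph{every} constraint is nearly met, since a small average error can hide a large imbalance at one bus. For the approach to scale, the time needed to get there should grow slowly with the size of the system.

In this paper, we determine that time, up to logarithmic factors, for the model of Ananduta, Ocampo-Martinez and Nedi\'c \cite{source}. Building on accelerated dual decomposition \cite{beck}, they state an $\mc O(1/k^2)$ bound on the expected dual value for strongly convex costs and randomly failing links. They leave open the behavior of the primal variables and the weakening of their assumptions. Their simulations, moreover, use a criterion other than the dual value: they stop when the agents' responses to the prices meet each coupling constraint within a tolerance. This per-agent criterion is our subject.

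The bounds known to us for this criterion depend polynomially on global quantities. Methods that minimize the norm of the dual gradient \cite{nesterov12,kim} need of order $\sqrt{L\|\lambda^\star\|/\epsilon}$ or $\sqrt{LF}/\epsilon$ iterations. Here $L$ is inversely proportional to the strong convexity constant, $\lambda^\star$ is an optimal multiplier, and the initial dual gap $F$ typically grows linearly with the number of agents. Linear rates are available in terms of error-bound constants or singular values of the whole constraint matrix \cite{necoara,applegate,yarmoshik}. These can be arbitrarily poor even when all local data are well scaled.

The closest work is Sherman's area-convexity method \cite{sherman} and its refinements \cite{jst,jt}. Over a box, it reaches a maximum violation $\epsilon$ with $\mc O(\epsilon^{-1}\log m)$ matrix-vector products, so our feasibility bound alone is not new as a centralized statement. However, its complexity is polynomial in the inverse accuracy of the Lagrangian minimization, and it normalizes the multipliers globally. The linearly convergent variant in \cite{jjst} solves a game regularized on both sides, which would alter the agents' costs. Condition-free bounds on the normwise backward error of linear systems appear in \cite{derezinski}. Finally, \cite{balliu} finds local optima of finite-label potential problems in polylogarithmically many rounds, with unbounded messages and computation.

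Our main contribution is a single-loop method that converges \emph{linearly, at a rate chosen by the user, to an exact solution of a nearby problem}. Only the right-hand side is perturbed, and the perturbation is bounded in every component. The conditioning of the problem does not enter. An iteration takes one local minimization per agent and three scalars per nonzero coupling. We also prove that the dependence on the tolerance and on the link probability is optimal, and that neither logarithm in the bound can be dropped. In particular, the $1/k^2$ rate cannot hold for every constraint uniformly in the network size, even with strongly convex costs and bounded multipliers.

Section \ref{sec:setup} describes the problem and the network model. Section \ref{sec:method} gives the method and its guarantees, which are proved in Section \ref{sec:conv}. Section \ref{sec:lower} contains the lower bounds, and Section \ref{sec:concl} concludes. No result of \cite{source} is used in the proofs.

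\subsection*{Notation and properties}
We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the Euclidean, sum and maximum norms. A function $f$ is $\sigma$-strongly convex if $f-\frac\sigma2\|\cdot\|^2$ is convex. Constants hidden in $\mc O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute. Two elementary facts are used repeatedly.

\begin{property}[Growth at a minimizer]\label{pr:growth}
Let $H$ be a positive semidefinite quadratic form, and let $\Psi-H$ be convex on a convex set $\mc U$. If $v$ minimizes $\Psi$ over $\mc U$, then $\Psi(u)\ge\Psi(v)+H(u-v)$ for all $u\in\mc U$. \eod
\end{property}

\begin{property}[Stability of $\cosh$]\label{pr:cosh}
If $|y-x|\le\frac18$, then $\frac78\cosh x\le\cosh y\le\frac87\cosh x$ and $|\sinh y|\le\frac87\cosh x$. \eod
\end{property}

The first follows by letting $t\downarrow0$ in $\Psi(v)\le(1-t)\Psi(v)+t\Psi(u)-t(1-t)H(u-v)$. The second holds because $\ln\cosh$ is $1$-Lipschitz and $e^{-1/8}\ge\frac78$.

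\section{Problem setup}\label{sec:setup}
\subsection{Multi-agent optimization problem}
The agents in $\mc N=\{1,\dots,N\}$ face the problem
\begin{subequations}\label{eq:prob}
\begin{align}
\underset{u_j\in\mc U_j,\ j\in\mc N}{\operatorname{minimize}}\ \ &f(u)=\sum_{j\in\mc N}f_j(u_j)\\
\text{s.t.}\ \ &\sum_{j\in\mc N_a}G_a^ju_j=g_a,\quad a=1,\dots,m.\label{eq:rows}
\end{align}
\end{subequations}
Each constraint is a scalar \emph{row} and is owned by one agent. A vector constraint, as in \cite{source}, is a group of rows with a common owner. The nonempty set $\mc N_a$ lists the agents that appear in row $a$, and $\mc M_j=\{a:j\in\mc N_a\}$. An agent may have no variable or own no row. We put $\mc U=\prod_j\mc U_j$.

\begin{assumption}\label{as:convex}
Each $\mc U_j\subset\bb R^{n_j}$ is compact and convex, and $f_j$ is convex and continuous on $\mc U_j$. \eod
\end{assumption}
\begin{assumption}\label{as:feas}
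Problem \eqref{eq:prob} is feasible. \eod
\end{assumption}

Thus a minimizer $u^\star$ exists, with value $f^\star$. Linear programs with bounded variables are included, and an optimal multiplier need not exist.

We measure each row relative to its range. For $j\in\mc N_a$, fix an interval with center $b_a^j$ and length $\rho_a^j>0$ that contains $\{G_a^ju_j:u_j\in\mc U_j\}$. It is known to agent $j$ and to the owner of $a$. With $\rho_a=\sum_{j\in\mc N_a}\rho_a^j$, the residual of row $a$ is
\[
r_a(u)=\frac1{\rho_a}\Big(\sum_{j\in\mc N_a}G_a^ju_j-g_a\Big).
\]
Define the Lagrangian, the dual function and the \emph{gap} by
\begin{gather*}
\mathsf L(u,\lambda)=f(u)+\langle\lambda,r(u)\rangle,\qquad q(\lambda)=\min_{u\in\mc U}\mathsf L(u,\lambda),\\
\Gamma(u,\lambda)=\mathsf L(u,\lambda)-q(\lambda).
\end{gather*}
The price of the unscaled row \eqref{eq:rows} is $\nu_a=\lambda_a/\rho_a$. The gap is a sum of terms $\Gamma_j\ge0$, where $\Gamma_j$ is what agent $j$ would gain by switching to a best response at these prices. If $\Gamma(u,\lambda)=0$, then $(u,\lambda)$ is an exact primal-dual solution of \eqref{eq:prob} with each $g_a$ replaced by $g_a+\rho_ar_a(u)$.

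\begin{definition}
A pair $(u,\lambda)\in\mc U\times\bb R^m$ is an \emph{$(\epsilon,\delta)$-solution} if $\|r(u)\|_\infty\le\epsilon$, $\Gamma(u,\lambda)\le\delta$, and $f(u)\le f^\star+\delta$. \eod
\end{definition}

When $f$ is strongly convex, the best response $u[\lambda]=\arg\min_{u\in\mc U}\mathsf L(u,\lambda)$ is unique and $\nabla q(\lambda)=r(u[\lambda])$. Up to the scaling and grouping of rows, the stopping rule of \cite{source} is then
\begin{equation}\label{eq:stop}
\|r(u[\lambda])\|_\infty\le\epsilon .
\end{equation}

\subsection{Stochastic communication networks}
Two distinct agents are \emph{neighbors} if one appears in a row owned by the other. Distances refer to this undirected graph, and $\Delta\ge1$ bounds its degrees. Time is divided into rounds. In round $t$, the endpoints of each link in a random set $\mc L(t)$ exchange one message in each direction.

\begin{assumption}\label{as:links}
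The sets $\mc L(1),\mc L(2),\dots$ are independent and identically distributed. Each link between neighbors belongs to $\mc L(t)$ with probability at least $\beta>0$. \eod
\end{assumption}

Failures within a round may be arbitrarily correlated, and the agents need not know $\beta$.

\section{Proposed method}\label{sec:method}
We first describe the method for reliable links. Besides its residual, each row uses the separable quadratic
\[
s_a(u)=\sum_{j\in\mc N_a}\frac{(G_a^ju_j-b_a^j)^2}{\rho_a\rho_a^j}.
\]
In Algorithm \ref{alg}, the owner of row $a$ keeps a discounted sum $x_a$ of past residuals and a one-step prediction $\hat x_a$ of it. It announces a price and a weight $w_a$ on $s_a$. Both the weight and the price increment are proportional to a factor $\mu(k)$ that decays geometrically. Both also grow exponentially with $|\hat x_a|$, so a persistently violated row can move its price very quickly.

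\begin{algorithm}[t]
\caption{Distributed condition-free method}\label{alg}
\textbf{Parameters:} $\theta\in(0,1)$, $\mu_0>0$. Put $\gamma=1-\theta$, $\mu(k)=\mu_0\gamma^k$.\\
\textbf{Initialization:} $\lambda_a(0)=x_a(0)=\hat x_a(0)=0$ for each row $a$.\\
\textbf{Iteration} (for each agent $j$, each row $a$, and $k\ge0$)
\begin{enumerate}
\item The owner of $a$ sets $w_a(k)=\mu(k)\cosh\hat x_a(k)$ and sends $\lambda_a(k)/\rho_a$ and $w_a(k)/\rho_a$ to the agents in $\mc N_a$.
\item Agent $j$ finds a minimizer $v_j(k)$ over $\mc U_j$ of
\[
f_j(u_j)+\sum_{a\in\mc M_j}\Big(\frac{\lambda_a(k)}{\rho_a}G_a^ju_j+\frac{w_a(k)}{\rho_a\rho_a^j}(G_a^ju_j-b_a^j)^2\Big)
\]
and sends $G_a^jv_j(k)$ to the owner of each $a\in\mc M_j$.
\item If $k\ge1$, agent $j$ updates its output, the running average
\[
u_j(k)=\frac{\theta}{1-\gamma^k}\sum_{\tau=1}^k\gamma^{k-\tau}v_j(\tau).
\]
\item The owner of $a$ sets $W_a(k)=2-s_a(v(k))$ and
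\begin{align*}
x_a(k)&=\gamma x_a(k-1)+\tfrac18r_a(v(k))\quad(\text{if }k\ge1),\\
\hat x_a(k+1)&=\gamma x_a(k)+\tfrac18r_a(v(k)),\\
\lambda_a(k+1)&=\lambda_a(k)+\tfrac18\mu(k)W_a(k)\sinh\hat x_a(k+1).
\end{align*}
\end{enumerate}
\end{algorithm}

Several ingredients have precedents. A primal quadratic weighted by exponential dual variables is the idea behind area convexity \cite{sherman,jst}. Exponential price updates are classical \cite{tseng}, and the prediction is an optimistic step \cite{rakhlin}. Geometric decay appears in subgradient methods \cite{goffin} and in cost scaling \cite{goldberg}. The new element is a Lyapunov function for their combination that contracts by the factor $\gamma$ and involves no optimal multiplier. It gives the main result.

\begin{theorem}\label{th:main}
Let Assumptions \ref{as:convex} and \ref{as:feas} hold, and run Algorithm \ref{alg} with any $\theta\in(0,1)$ and $\mu_0>0$. Put $F=f^\star-q(0)$ and $M=2m+F/\mu_0$.
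\begin{enumerate}
\item For every $k\ge1$,
\begin{align}
\|r(u(k))\|_\infty&\le\frac{8\theta\ln(2M)}{1-\gamma^k},\label{eq:res}\\
\Gamma(u(k),\lambda(k))&\le\frac{\mu_0M\gamma^k}{1-\gamma^k}.\label{eq:gap}
\end{align}
\item The multipliers converge to some $\lambda^\infty$, with
\begin{equation}\label{eq:price}
\|\lambda(k)-\lambda^\infty\|_1\le\frac{2\mu_0M}{7\theta}\gamma^k .
\end{equation}
Every cluster point of $\{u(k)\}$ forms, with $\lambda^\infty$, an exact primal-dual solution of \eqref{eq:prob} for a right-hand side $g'$ satisfying $|g_a'-g_a|\le8\theta\rho_a\ln(2M)$ for all $a$.
\item If $f$ is $\sigma$-strongly convex, then $\frac\sigma2\|u(k)-u[\lambda^\infty]\|^2$ is at most the sum of the bounds in \eqref{eq:gap} and \eqref{eq:price}. \eod
\end{enumerate}
\end{theorem}

There is no step-size condition. The size of the problem and the scale of the costs affect the perturbation only through $\ln M$.

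Two additions complete the method. First, to keep the cost below $f^\star+\delta$, we run Algorithm \ref{alg} on the \emph{relaxed problem}. In it, the owner of row $a$ has an extra cost-free variable $\xi_a\in[-\epsilon/2,\epsilon/2]$, and the row reads
\begin{equation}\label{eq:relaxed}
\sum_{j\in\mc N_a}G_a^ju_j-\rho_a\xi_a=g_a .
\end{equation}
The intervals of this row have total length $(1+\epsilon)\rho_a$. The output is $(u(k),\lambda(k)/(1+\epsilon))$, with the extra variables discarded.

Second, we handle failures with a local synchronizer \cite{awerbuch}. Number the computations as \emph{stages}: stage $2k$ produces $\lambda(k)$ and $w(k)$, and stage $2k+1$ produces $v(k)$ and $u(k)$. Each stage creates a numbered, possibly empty, message for each neighbor. In every round, an agent transmits its last two messages on each active link. At the end of the round, it executes its next stage $n$ if it has received message $n-1$ from all its neighbors. No acknowledgments are needed.

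\begin{theorem}\label{th:net}
Let Assumptions \ref{as:convex}--\ref{as:links} hold. Let $\epsilon\in(0,1]$, $\delta>0$ and $\bar F\ge\max\{F,\delta\}$. Apply Algorithm \ref{alg} to the relaxed problem with
\[
\mu_0=\frac{\bar F}{m},\qquad\theta=\frac{\epsilon}{40\ln(6m)},\qquad K=\Big\lceil\frac1\theta\ln\frac{6\bar F}{\delta}\Big\rceil .
\]
\begin{enumerate}
\item The output $(u,\lambda)$ of iteration $K$ is an $(\epsilon,\delta)$-solution of \eqref{eq:prob}.
\item Let $f$ be $\sigma$-strongly convex, and let $\kappa>0$ bound the Lipschitz constants of the $r_a$. If $\delta\le\sigma\epsilon^2/(2\kappa^2)$, then $\lambda$ satisfies \eqref{eq:stop} with tolerance $2\epsilon$.
\item For $\zeta\in(0,1)$, with probability at least $1-\zeta$ all agents hold this output after
\begin{equation}\label{eq:rounds}
\Big\lceil\frac2\beta\Big((2K+1)\ln(2\Delta+2)+\ln\frac N\zeta\Big)\Big\rceil
\end{equation}
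rounds. \eod
\end{enumerate}
\end{theorem}

Hence the strong convexity constant enters the complexity of \eqref{eq:stop} only through a logarithm. The only global inputs are $m$ and $\bar F$. An upper bound can replace $m$, and overestimating either has a logarithmic cost.

\begin{remark}
If an optimal multiplier $\lambda^\star$ exists, any $(\epsilon,\delta)$-solution satisfies $0\le f(u)-f^\star+\langle\lambda^\star,r(u)\rangle\le\delta+\epsilon\|\lambda^\star\|_1$. Thus $f(u)\ge f^\star-\epsilon\|\lambda^\star\|_1$. In the strongly convex case, Property \ref{pr:growth} also gives $\frac\sigma2\|u-u^\star\|^2\le\delta+\epsilon\|\lambda^\star\|_1$. \eod
\end{remark}

On networks of moderate growth, the dependence on size disappears altogether.

\begin{corollary}\label{cor:local}
In Theorem \ref{th:main}, suppose that $\max_{\mc U_j}f_j-\min_{\mc U_j}f_j\le\mu_0$ for all $j$. Suppose also that every ball of radius $R$ contains at most $B(R)$ agents, which own at most $B(R)$ rows. Then, with $M$ replaced by $3B(2k+3)$, the bound \eqref{eq:res} holds, and the bound \eqref{eq:gap} holds for every local term $\Gamma_j$. \eod
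\end{corollary}

If $B$ is a polynomial, as for a lattice, both bounds vanish as $\theta\to0$ with $k=\lceil\theta^{-2}\rceil$. Any per-agent accuracy is then reached in a number of iterations independent of $N$.

\section{Convergence analysis}\label{sec:conv}
Section \ref{sec:pre} introduces the Lyapunov function and its two properties. The statements of Section \ref{sec:method} are then derived in order.

\subsection{Preliminary results}\label{sec:pre}
For $u,v\in\mc U$, define $d_a(u,v)\ge0$ by
\[
d_a(u,v)^2=\sum_{j\in\mc N_a}\frac{(G_a^j(u_j-v_j))^2}{\rho_a\rho_a^j}.
\]

\begin{lemma}\label{le:basic}
For $u,v\in\mc U$, we have $0\le s_a(u)\le\frac14$ and $d_a(u,v)\le1$. Both $|r_a(u)-r_a(v)|$ and $|s_a(u)-s_a(v)|$ are at most $d_a(u,v)$. \eod
\end{lemma}
\begin{proof}
The numbers $y_j=G_a^ju_j-b_a^j$ and $y_j'=G_a^jv_j-b_a^j$ lie in $[-\rho_a^j/2,\rho_a^j/2]$. This gives the first two claims. Since $|y_j^2-y_j'^2|\le\rho_a^j|y_j-y_j'|$, both differences are at most $\sum_j|y_j-y_j'|/\rho_a$. By the Cauchy--Schwarz inequality and $\sum_j\rho_a^j=\rho_a$, this sum is at most $d_a(u,v)$.
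\end{proof}

The analysis uses two averages that start at the unknown minimizer. Set $z(0)=u^\star$, $\varphi(0)=f^\star$, and
\begin{align*}
z(k+1)&=\gamma z(k)+\theta v(k+1),\\
\varphi(k+1)&=\gamma\varphi(k)+\theta f(v(k+1)).
\end{align*}
Then $z(k)\in\mc U$. Since $r$ is affine and $r(u^\star)=0$, induction gives $r(z(k))=8\theta x(k)$. Consequently,
\begin{equation}\label{eq:dx}
\begin{aligned}
x(k+1)-x(k)&=\tfrac18\big(r(v(k+1))-r(z(k))\big),\\
\hat x(k+1)-x(k)&=\tfrac18\big(r(v(k))-r(z(k))\big).
\end{aligned}
\end{equation}
Put $d_a(0)=0$ and $d_a(k)=d_a(v(k),v(k-1))$ for $k\ge1$. Step 4 and Lemma \ref{le:basic} give
\begin{equation}\label{eq:pred}
|x_a(k)-\hat x_a(k)|\le d_a(k)/8 .
\end{equation}
By \eqref{eq:dx}, \eqref{eq:pred} and Lemma \ref{le:basic},
\begin{equation}\label{eq:near}
\hat x_a(k),\ \hat x_a(k+1),\ x_a(k+1)\in x_a(k)+[-\tfrac18,\tfrac18].
\end{equation}

Let $A(k)=\varphi(k)+\langle\lambda(k),r(z(k))\rangle$, and define
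\begin{equation}\label{eq:V}
\begin{aligned}
V(k)={}&A(k)-\mathsf L(v(k),\lambda(k))\\
&+\mu(k)\sum_a\Big(W_a(k)+\frac{d_a(k)^2}{14}\Big)\cosh x_a(k).
\end{aligned}
\end{equation}
This is a smoothed duality gap in the spirit of \cite{nesterov05}, centered at the current multipliers. It controls the gap and all the residuals at once.

\begin{lemma}\label{le:lower}
For $k\ge0$, with the first term omitted if $k=0$,
\[
V(k)\ge(1-\gamma^k)\Gamma(u(k),\lambda(k))+\mu(k)\sum_a\cosh x_a(k).
\]
\end{lemma}
\begin{proof}
Write $\lambda=\lambda(k)$. Unrolling the averages and using convexity,
\begin{align*}
A(k)&=\gamma^k\mathsf L(u^\star,\lambda)+\theta\sum_{\tau=1}^k\gamma^{k-\tau}\mathsf L(v(\tau),\lambda)\\
&\ge q(\lambda)+(1-\gamma^k)\Gamma(u(k),\lambda).
\end{align*}
By Step 2, $v(k)$ minimizes $\mathsf L(\cdot,\lambda)+\sum_aw_a(k)s_a$ over $\mc U$. Compare it with a minimizer of $\mathsf L(\cdot,\lambda)$. Lemma \ref{le:basic}, Property \ref{pr:cosh} and \eqref{eq:near} give
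\[
\mathsf L(v(k),\lambda)-q(\lambda)\le\tfrac14\sum_aw_a(k)\le\tfrac27\mu(k)\sum_a\cosh x_a(k).
\]
Insert both estimates in \eqref{eq:V}, and use $W_a(k)\ge\frac74>1+\frac27$.
\end{proof}

The decrease of $V$ rests on an inequality for a single row. In it, we drop the indices $a$ and $k$, and a subscript $+$ denotes the value at $k+1$.

\begin{lemma}\label{le:row}
For every row and every $k\ge0$, the quantity
\begin{align*}
Q={}&W_+\cosh x_+-W\cosh x-W(x_+-x)\sinh\hat x_+\\
&+(W-W_+-d_+^2)\cosh\hat x
\end{align*}
satisfies $14\,Q\le d^2\cosh x-d_+^2\cosh x_+$. \eod
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

\begin{lemma}\label{le:contract}
For all $k\ge0$, $V(k+1)\le\gamma V(k)$. \eod
\end{lemma}
\begin{proof}
We keep the shorthand for the iteration index. The recursions for $z$ and $\varphi$ give
\[
A_+=\gamma\big(\varphi+\langle\lambda_+,r(z)\rangle\big)+\theta\,\mathsf L(v_+,\lambda_+).
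\]
Since $\theta=1-\gamma$, it follows that
\begin{equation}\label{eq:step}
\begin{aligned}
\frac{A_+-\mathsf L(v_+,\lambda_+)}{\gamma}={}&A-\mathsf L(v_+,\lambda)\\
&+\langle\lambda_+-\lambda,r(z)-r(v_+)\rangle .
\end{aligned}
\end{equation}
By \eqref{eq:dx} and the multiplier update, the inner product equals
\[
-\mu\sum_aW_a(x_{a,+}-x_a)\sinh\hat x_{a,+}.
\]
Next, apply Property \ref{pr:growth} to the minimization that defines $v$, with $H(u-v)=\sum_aw_ad_a(u,v)^2$ and $u=v_+$. As $s_a(v_+)-s_a(v)=W_a-W_{a,+}$, we obtain
\begin{align*}
-\mathsf L(v_+,\lambda)\le{}&-\mathsf L(v,\lambda)\\
&+\mu\sum_a(W_a-W_{a,+}-d_{a,+}^2)\cosh\hat x_a .
\end{align*}
Substitute these two expressions in \eqref{eq:step}. Because $\mu_+=\gamma\mu$, the difference $V_+/\gamma-V$ is at most
\[
\mu\sum_a\Big(Q_a+\frac{d_{a,+}^2\cosh x_{a,+}-d_a^2\cosh x_a}{14}\Big).
\]
Each summand is nonpositive by Lemma \ref{le:row}.
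\end{proof}

\subsection{Proof of Theorem \ref{th:main}}
Initially, $V(0)\le f^\star-f(v(0))+2m\mu_0\le\mu_0M$. Hence $V(k)\le\mu(k)M$ by Lemma \ref{le:contract}. Both terms in Lemma \ref{le:lower} are nonnegative, so we obtain \eqref{eq:gap} and
\begin{equation}\label{eq:cosh}
\sum_a\cosh x_a(k)\le M .
\end{equation}
In particular, $|x_a(k)|\le\ln(2M)$. Steps 3 and 4 show that $(1-\gamma^k)r(u(k))=8\theta x(k)$, which proves \eqref{eq:res}.

By $W_a\le2$, Property \ref{pr:cosh}, \eqref{eq:near} and \eqref{eq:cosh},
\[
\|\lambda(k+1)-\lambda(k)\|_1\le\tfrac27\mu_0M\gamma^k .
\]
Summing this geometric series proves convergence and \eqref{eq:price}. Furthermore,
\[
\Gamma(u,\lambda)=\max_{v\in\mc U}\{f(u)-f(v)+\langle\lambda,r(u)-r(v)\rangle\}
\]
is $1$-Lipschitz in $\lambda$ for the norm $\|\cdot\|_1$, by Lemma \ref{le:basic}. Thus $\Gamma(u(k),\lambda^\infty)$ is at most the sum of the bounds in \eqref{eq:gap} and \eqref{eq:price}. By continuity, a cluster point $u^\infty$ satisfies $\Gamma(u^\infty,\lambda^\infty)=0$ and $\|r(u^\infty)\|_\infty\le8\theta\ln(2M)$. This proves the second statement. The third follows from Property \ref{pr:growth}, which in the strongly convex case gives
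\begin{equation}\label{eq:sc}
\tfrac\sigma2\|u-u[\lambda]\|^2\le\Gamma(u,\lambda)
\end{equation}
for all $u\in\mc U$ and all $\lambda$. \eod

\subsection{Proof of Theorem \ref{th:net}}
The relaxed problem is feasible, and its optimal value is at most $f^\star$. Theorem \ref{th:main} therefore applies to it with $M\le3m$ and $\mu_0M\le3\bar F$. Also, $\gamma^K\le\delta/(6\bar F)\le\frac16$.

Let $(u,\xi)$ be the average at iteration $K$, and let $\lambda$ be the output multiplier. The relaxed residual is $(r(u)-\xi)/(1+\epsilon)$, so \eqref{eq:res} gives
\[
\|r(u)-\xi\|_\infty\le2\cdot\tfrac65\cdot\tfrac{8\epsilon}{40}\le\tfrac\epsilon2 .
\]
Hence $\|r(u)\|_\infty\le\epsilon$. The relaxed Lagrangian is $\mathsf L(u,\lambda)-\langle\lambda,\xi\rangle$, so the relaxed gap is
\[
\tilde\Gamma=\Gamma(u,\lambda)+\tfrac\epsilon2\|\lambda\|_1-\langle\lambda,\xi\rangle\ge\Gamma(u,\lambda).
\]
By \eqref{eq:gap}, $\tilde\Gamma\le\delta$. Weak duality then yields
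\begin{align*}
f(u)&=q(\lambda)+\Gamma(u,\lambda)-\langle\lambda,\xi\rangle-\langle\lambda,r(u)-\xi\rangle\\
&\le f^\star+\tilde\Gamma\le f^\star+\delta .
\end{align*}
This proves the first statement. For the second, \eqref{eq:sc} gives $\|u-u[\lambda]\|\le\epsilon/\kappa$, whence $\|r(u[\lambda])\|_\infty\le2\epsilon$.

For the third we count delaying paths, as in \cite{rajagopalan}. Let $T_i(n)$ be the round at whose end agent $i$ executes stage $n$, with $T_i(0)=0$. Let $S_{ij}(t)$ be the first round after $t$ in which $\{i,j\}$ is active, and put $S_{ii}(t)=t+1$. A neighbor $j$ cannot execute stage $n+1$ before $i$ executes stage $n$. Its message $n-1$ thus remains among its last two until it is delivered. Therefore
\[
T_i(n)=\max_jS_{ij}(T_j(n-1)),
\]
where $j$ ranges over $i$ and its neighbors.

The maps $S_{ij}$ are nondecreasing. Hence $\max_iT_i(n)$ is the largest traversal time among at most $N(\Delta+1)^n$ walks of $n$ steps, with pauses allowed. Along a fixed walk, each round completes the next step with conditional probability at least $\beta$. If $Y$ is binomial with parameters $t$ and $\beta$, the walk is unfinished after $t$ rounds with probability at most
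\[
\bb P(Y<n)\le2^n\,\bb E\,2^{-Y}\le2^ne^{-\beta t/2}.
\]
A union bound with $n=2K+1$ gives \eqref{eq:rounds}. \eod

\subsection{Proof of Corollary \ref{cor:local}}
Fix an agent $i$ and an iteration $k$. Keep the agents within distance $2k+3$ of $i$, and only the rows owned within distance $2k+2$. This subproblem is feasible, and its constant $M$ is at most $3B(2k+3)$. By induction on $n$, the agents within distance $2k+2-n$ of $i$ compute the same values at stage $n$ in both problems. The term $\Gamma_i$ and the residuals of the rows of $i$ at iteration $k$ are determined by stage $2k+2$. It remains to apply Theorem \ref{th:main} to the subproblem. \eod

\section{Worst-case study}\label{sec:lower}
In all examples the variables are scalar and lie in $[-1,1]$. We take $b_a^j=0$ and $\rho_a^j=2|G_a^j|$.

\subsection{Comparison with the accelerated dual method}
Consider a complete binary tree of depth $h\ge1$, with $N=2^{h+1}-1$ agents and costs $u_j^2/2$. The root has the local set $\{\frac12\}$, and all other agents have $[-1,1]$. An agent $i$ with children $i',i''$ owns the row $u_i-\frac12(u_{i'}+u_{i''})=0$. The point with all entries $\frac12$ is feasible.

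\begin{proposition}\label{pr:tree}
Let $\epsilon=1/(16h)$. On this instance, even without link failures, the method of \cite{source} needs at least $\frac12\sqrt{N-1}-1$ iterations to satisfy \eqref{eq:stop}. The method of Theorem \ref{th:net} needs $\mc O(\log^3N)$. \eod
\end{proposition}
\begin{proof}
Suppose that \eqref{eq:stop} holds, so each unscaled residual is at most $1/(4h)$ in absolute value. Descending from the root through the child with the larger response gives a path on which all responses are at least $\frac14$. The response of an agent $j$ with parent $i$ is the projection of $\nu_i/2-\nu_j$ on $[-1,1]$, where $\nu_j=0$ for a leaf. Hence $\nu_i\ge2\nu_j+\frac12$ along the path, and the root price is at least $(2^h-1)/2=(N-1)/4$.

The method of \cite{source} starts from zero prices. Its momentum coefficients lie in $[0,1]$, and on this instance its admissible step sizes are at most $1$. Unscaled residuals are bounded by $2$. The $k$th increment of a price is therefore at most $2k$ in absolute value, and both the price and its extrapolation at iteration $k$ are at most $(k+1)^2$. This gives the first claim. For the second, apply Theorem \ref{th:net} with tolerance $\epsilon/2$, $\bar F=N$, $\sigma=\kappa=1$ and $\delta=\epsilon^2/8$.
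\end{proof}

\subsection{Lower bounds for all distributed algorithms}
We now allow unlimited messages and computation, and shared randomness independent of the links. The graph, the coefficients and the local sets are public. Initially, $f_j$ is known only to agent $j$, and $g_a$ only to the owner of $a$. After $t$ rounds, whatever the data, each agent outputs a point of its local set and prices for its rows. Every link is active with probability exactly $\beta$.

\begin{theorem}\label{th:lower}
Let $0<\epsilon\le\frac1{16}$. In each case below there is a family of feasible instances, on one network of degree at most three, with the stated property.
\begin{enumerate}
\item Let $h\ge\log_2(1/\epsilon)$ be an integer. The instances have $\log N=\Theta(h)$, $m\le N$, costs $u_j^2/2$, coefficients $\pm1$, and optimal prices with $\|\nu^\star\|_\infty\le3$. An algorithm that achieves $\|r(u)\|_\infty\le\epsilon$ with probability at least $0.9$ on each of them needs
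\[
t=\Omega\big(\log N/(\beta\epsilon)\big).
\]
\item Let $0<\delta\le\frac1{16}$. The instances have strongly convex costs, $F\le1$ and $m=N=\mc O(\epsilon^{-1}\log(1/\delta))$. An algorithm that achieves $\|r(u)\|_\infty\le\epsilon$ and $\Gamma(u,\lambda)\le\delta$ with probability at least $0.9$ on each of them needs
\[
t=\Omega\big(\log(1/\delta)/(\beta\epsilon)\big).
\]
\end{enumerate}
\end{theorem}

With $\delta=\bar F$, Theorem \ref{th:net} matches the first bound up to a constant. The proof of that bound adapts orientation arguments on graphs of high girth \cite{brandt} and edge subdivision \cite{chang}. We add a construction that keeps the optimal prices bounded.

\begin{proof}
We start with the speed of information. Data at distance at least $D\ge1$ can influence an agent only if some walk of $D$ links ending at that agent is active in increasing rounds. Within $t$ rounds, this has probability at most $3^D\binom tD\beta^D\le(3e\beta t/D)^D$. We conclude the following.

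\smallskip\noindent
$(\ast)$ If $t\le D/(1000\beta)$ and two data sets agree at all agents at distance less than $D$ from $i$, then, with the same links and random seed, the two outputs of $i$ agree with probability at least $0.99$.

\smallskip
\emph{1) The network.} For every $n\ge3$, there is a $3$-regular graph of girth at least $n$ with at most $2^{n+1}$ vertices \cite{erdos}. Take $n=2h+2$ and call its vertices \emph{branch vertices}. Let $\ell$ be the largest odd integer not exceeding $1/(12\epsilon)$, and put $D=h\ell$. Subdivide each edge into $\ell$ edges. Give each resulting edge $e$ an orientation and a flow variable $u_e$. Each vertex $y$ has the row ``net inflow at $y$ equals $g_y$''.

Let $J$ be the power of two in $[D,2D)$. To each edge $e$, attach a complete binary tree with $J$ leaves, and extend each leaf by a path of $D$ further nodes. The root carries $u_e$, and every other node carries a new variable. Each node $y$ of this tree has the row
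\[
u_y-\sum_{y'\text{ child of }y}u_{y'}=g_y ,
\]
with $g_y=0$ except at the $J$ terminal nodes.

Every variable has the local set $[-1,1]$. Assign each variable and each row to a separate agent. The degrees are at most three. Moreover, $2^h\le N=\mc O(4^h\ell D^2)$ and $\ell\le2^h$, so $\log N=\Theta(h)$.

\emph{The instances.} The \emph{reference data} are $g_y=1$ at branch vertices and $g_y=0$ in all other rows. They are infeasible, because net inflows sum to zero.

Fix a branch vertex $\omega$. In the subdivided graph, the ball of radius $D$ around $\omega$ is a tree. Send a unit flow along each edge of this tree, directed toward one fixed leaf, and no flow elsewhere. Call this flow $u^\omega$. At distance less than $D$ from $\omega$, its net inflow is $2-1=1$ at branch vertices and $0$ at the others. In instance $\omega$, the right-hand sides of the vertex rows are the net inflows of $u^\omega$, and those of the terminal rows attached to $e$ are $u_e^\omega/J$.

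This instance has exactly one feasible point. In the tree attached to $e$, its entries start at $u_e^\omega$, halve at each binary level, and equal $u_e^\omega/J$ on the paths. Give the vertex rows the price zero. Give a tree node $y$ the price $\nu_y=-\sum u_{y'}$, where $y'$ runs over the path from the root to $y$, inclusive. Then $u_y+\nu_y-\nu_{\mathrm{parent}(y)}=0$, with no parent term at the root. These are the stationarity conditions, so the prices are optimal. They satisfy $|\nu_y|\le2+D/J\le3$.

\emph{Indistinguishability.} Let $X_\omega(u)$ be the total net inflow of the vertices within distance $(\ell-1)/2$ of $\omega$. It is a signed sum of three boundary variables, so $X_\omega\ge-3$. These vertex sets partition the subdivided graph, so $\sum_\omega X_\omega=0$. Run the algorithm on the reference data. Some $\omega$ has $\bb EX_\omega\le0$, and Markov's inequality gives $\bb P(X_\omega\ge\frac12)\le\frac67$.

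In instance $\omega$, however, $\|r(u)\|_\infty\le\epsilon$ implies
\[
X_\omega\ge1-\epsilon\Big(6+4\cdot\frac{3(\ell-1)}2\Big)=1-6\epsilon\ell\ge\tfrac12 .
\]
The two data sets differ only in terminal rows and in vertex rows at distance at least $D$ from $\omega$ in the subdivided graph. In the network of agents, the former are at distance at least $D$ from the three boundary variables, and the latter at distance at least $2D-\ell\ge D$. If $t\le D/(1000\beta)$, then $(\ast)$ bounds the success probability on instance $\omega$ by $\frac67+0.03<0.9$. Since $D=\Theta(\epsilon^{-1}\log N)$, the first statement follows.

\smallskip
\emph{2)} Put $\alpha=1-8\epsilon$, $\sigma=8\epsilon\delta$, and
\[
D=\Big\lfloor\frac{\ln(1/(4\delta))}{16\epsilon}\Big\rfloor\ge1 .
\]
Then $D=\Theta(\epsilon^{-1}\log(1/\delta))$ and $\alpha^D\ge e^{-16\epsilon D}\ge4\delta$. Agents $0,\dots,D$ form a path. Agent $j$ has the cost $c_ju_j+\sigma u_j^2/2$ on $[-1,1]$ and owns the row $u_j-\alpha u_{j+1}=0$, where $u_{D+1}=0$. There are two instances: $c_0=\pm1$, with $c_j=0$ for $j\ge1$. In both, $u^\star=0$ and $F\le1$.

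Suppose that $(u,\lambda)$ meets the two requirements. Then $|u_j|\le4\epsilon+\alpha|u_{j+1}|$, so $|u_j|\le\frac12$ for all $j$. Let $\pi_j=c_j+\nu_j-\alpha\nu_{j-1}$, with $\nu_{-1}=0$. Comparing $u_j$ with the better endpoint of $[-1,1]$ gives $\Gamma_j\ge(|\pi_j|-\sigma)/2$. Telescoping,
\[
|\alpha^Dc_0+\nu_D|=\Big|\sum_{j=0}^D\alpha^{D-j}\pi_j\Big|\le2\delta+\frac{\sigma}{8\epsilon}=3\delta<\alpha^D .
\]
The sign of $\nu_D$ thus determines $c_0$, which is held at distance $D$. If $t\le D/(1000\beta)$, then by $(\ast)$ the success probabilities on the two instances sum to at most $1.01$. They cannot both be at least $0.9$.
\end{proof}

\begin{remark}
The first family has unit strong convexity, bounded degree and bounded optimal prices. Yet no algorithm has a bound of the form $(\log N)^{\mc O(1)}/t^{1+\eta}$, with $\eta>0$, on its largest residual. To see this, take $h=\lceil\log_2(1/\epsilon)\rceil$ and let $\epsilon\to0$. This is consistent with $1/k^2$ bounds on aggregate errors, whose constants grow polynomially with $N$. \eod
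\end{remark}

\section{Conclusion}\label{sec:concl}
Convexity, compactness and feasibility suffice for a distributed method to converge linearly to an exact solution of a problem whose constraints are each only slightly perturbed. On bounded-degree stochastic networks, the worst-case number of rounds for per-agent accuracy $\epsilon$ is $1/(\beta\epsilon)$ up to logarithmic factors. For feasibility alone, our bounds match up to a constant. For the full task, the upper bound contains the product of $\log m$ and $\log(1/\delta)$, whereas the lower bounds give their sum, and we have not closed this gap. The analysis assumes exact local minimization and real-valued messages. Relaxing these assumptions and evaluating the method numerically are left for future work.

\appendix
\subsection{Proof of Lemma \ref{le:row}}
Let $P=\cosh x$ and $p=|\hat x_+-x|$. By \eqref{eq:near} and Property \ref{pr:cosh}, the points $x,\hat x,x_+,\hat x_+$ lie in an interval on which $\frac78P\le\cosh\le\frac87P$ and $|\sinh|\le\frac87P$. Write $Q=Q_1+Q_2+Q_3$, where
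\begin{align*}
Q_1&=W\big(\cosh x_+-\cosh x-(x_+-x)\sinh\hat x_+\big),\\
Q_2&=(W_+-W)(\cosh x_+-\cosh\hat x),\\
Q_3&=-d_+^2\cosh\hat x\le-\tfrac78Pd_+^2 .
\end{align*}

Expand $\cosh x_+$ and $\cosh x$ around $\hat x_+$ with second-order remainders. The bracket in $Q_1$ is the difference of these remainders, so it is at most $\frac47P(x_+-\hat x_+)^2-\frac7{16}Pp^2$. By \eqref{eq:pred} and $\frac74\le W\le2$,
\[
Q_1\le P\Big(\frac{d_+^2}{56}-\frac{49}{64}p^2\Big).
\]
Lemma \ref{le:basic} gives $|W_+-W|\le d_+$, and \eqref{eq:pred} gives $|x_+-\hat x|\le d_+/8+p+d/8$. Hence
\[
Q_2\le P\Big(\frac{d_+^2}7+\frac87pd_++\frac{dd_+}7\Big).
\]
Finally,
\[
\frac87pd_+-\frac{49}{64}p^2\le\frac{1024}{2401}d_+^2\le\frac37d_+^2,\qquad\frac{dd_+}7\le\frac{d^2+d_+^2}{14}.
\]
Adding the estimates, we obtain
\[
\frac QP\le\frac{d^2}{14}+\frac{1+8+24+4-49}{56}\,d_+^2=\frac{d^2-3d_+^2}{14}.
\]
Since $\cosh x_+\le\frac87P\le3P$, the lemma follows. \eod

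\begin{thebibliography}{99}
\bibitem{molzahn} D. K. Molzahn \emph{et al.}, ``A survey of distributed optimization and control algorithms for electric power systems,'' \emph{IEEE Trans. Smart Grid}, vol. 8, 2017.
\bibitem{source} W. Ananduta, C. Ocampo-Martinez, and A. Nedi\'c, ``Accelerated multi-agent optimization method over stochastic networks,'' arXiv:2009.03775, 2020.
\bibitem{beck} A. Beck, A. Nedi\'c, A. Ozdaglar, and M. Teboulle, ``An $O(1/k)$ gradient method for network resource allocation problems,'' \emph{IEEE Trans. Control Netw. Syst.}, vol. 1, 2014.
\bibitem{nesterov12} Y. Nesterov, ``How to make the gradients small,'' \emph{Optima}, no. 88, 2012.
\bibitem{kim} D. Kim and J. A. Fessler, ``Optimizing the efficiency of first-order methods for decreasing the gradient of smooth convex functions,'' \emph{J. Optim. Theory Appl.}, vol. 188, 2021.
\bibitem{necoara} I. Necoara and V. Nedelcu, ``On linear convergence of a distributed dual gradient algorithm for linearly constrained separable convex problems,'' \emph{Automatica}, vol. 55, 2015.
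\bibitem{applegate} D. Applegate, O. Hinder, H. Lu, and M. Lubin, ``Faster first-order primal-dual methods for linear programming using restarts and sharpness,'' \emph{Math. Program.}, vol. 201, 2023.
\bibitem{yarmoshik} D. Yarmoshik, A. Rogozin, N. Kiselev, D. Dorin, A. Gasnikov, and D. Kovalev, ``Decentralized optimization with coupled constraints,'' arXiv:2407.02020, 2024.
\bibitem{sherman} J. Sherman, ``Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow,'' in \emph{Proc. STOC}, 2017.
\bibitem{jst} A. Jambulapati, A. Sidford, and K. Tian, ``A direct $\tilde O(1/\epsilon)$ iteration parallel algorithm for optimal transport,'' in \emph{Proc. NeurIPS}, 2019.
\bibitem{jt} A. Jambulapati and K. Tian, ``Revisiting area convexity: Faster box-simplex games and spectrahedral generalizations,'' arXiv:2303.15627, 2023.
\bibitem{jjst} A. Jambulapati, Y. Jin, A. Sidford, and K. Tian, ``Regularized box-simplex games and dynamic decremental bipartite matching,'' arXiv:2204.12721, 2022.
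\bibitem{derezinski} M. Derezi\'nski, Y. Nakatsukasa, and E. Rebrova, ``Towards universal convergence of backward error in linear system solvers,'' arXiv:2604.16075, 2026.
\bibitem{balliu} A. Balliu, T. Boudier, F. d'Amore, F. Kuhn, D. Olivetti, G. Schmid, and J. Suomela, ``Distributed algorithms for potential problems,'' arXiv:2507.12038, 2025.
\bibitem{tseng} P. Tseng and D. P. Bertsekas, ``On the convergence of the exponential multiplier method for convex programming,'' \emph{Math. Program.}, vol. 60, 1993.
\bibitem{rakhlin} A. Rakhlin and K. Sridharan, ``Optimization, learning, and games with predictable sequences,'' in \emph{Proc. NIPS}, 2013.
\bibitem{goffin} J.-L. Goffin, ``On convergence rates of subgradient optimization methods,'' \emph{Math. Program.}, vol. 13, 1977.
\bibitem{goldberg} A. V. Goldberg and R. E. Tarjan, ``Finding minimum-cost circulations by successive approximation,'' \emph{Math. Oper. Res.}, vol. 15, 1990.
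\bibitem{awerbuch} B. Awerbuch, ``Complexity of network synchronization,'' \emph{J. ACM}, vol. 32, 1985.
\bibitem{nesterov05} Y. Nesterov, ``Excessive gap technique in nonsmooth convex minimization,'' \emph{SIAM J. Optim.}, vol. 16, 2005.
\bibitem{rajagopalan} S. Rajagopalan and L. Schulman, ``A coding theorem for distributed computation,'' in \emph{Proc. STOC}, 1994.
\bibitem{brandt} S. Brandt \emph{et al.}, ``A lower bound for the distributed Lov\'asz local lemma,'' in \emph{Proc. STOC}, 2016.
\bibitem{chang} Y.-J. Chang and Z. Li, ``The complexity of distributed approximation of packing and covering integer linear programs,'' in \emph{Proc. PODC}, 2023.
\bibitem{erdos} P. Erd\H{o}s and H. Sachs, ``Regul\"are Graphen gegebener Taillenweite mit minimaler Knotenzahl,'' \emph{Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe}, vol. 12, 1963.
\end{thebibliography}

\end{document}
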